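\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\renewcommand{\thecorollary}{\arabic{section}.\arabic{corollary}}
\renewcommand{\thedefinition}{\arabic{section}.\arabic{definition}}
\renewcommand{\theassumption}{\arabic{section}.\arabic{assumption}}
\renewcommand{\theremark}{\arabic{section}.\arabic{remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}
\title{A Short Proof of Convergence for Differentially Private Bipartite Consensus with Time-Varying Noises}
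\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Wang, Ke and Zhang for differentially private bipartite consensus. The signed network is undirected, connected and structurally balanced, and the messages carry independent Laplace noises whose scale $b(k)$ may grow. The step-size $\alpha(k)$ is eventually small, with $\sum\alpha(k)=\infty$ and $\sum\alpha^2(k)b^2(k)<\infty$. Once the future noise is added to the state, a single triangle inequality yields both mean-square and almost-sure convergence. For step-sizes of order $k^{-\beta}$, $0<\beta\le1$, and $b(k)=O(k^\gamma)$ with $\gamma<\beta-1/2$, we also recover all of their mean-square and almost-sure rates from one scalar lemma. The lemma is proved by a one-step supermartingale inequality, so no law of the iterated logarithm is invoked. For $\beta<1$ it improves their almost-sure bound on the disagreement to $O(k^{\gamma-\beta/2}\sqrt{\ln k})$.
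\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsensus} protocols let the agents of a network agree on a value through local communication. If some links are competitive and the network is structurally balanced, the agents instead split into two camps that agree up to sign. This is the bipartite consensus of \cite{Altafini}. When the messages are noisy, agreement is usually obtained with a decreasing step-size. Such algorithms have been analyzed by double arrays, quadratic Lyapunov functions and ergodic matrix products \cite{HuangManton,LiZhang,Huang2012}.

Noise may also be injected on purpose, to make the initial states differentially private. The early mechanisms \cite{HMD,Nozari} use exponentially decaying noises. Wang, Ke and Zhang \cite{WKZ} showed that the variance may even grow. Their main result is that the algorithm still reaches an unbiased bipartite consensus in mean square and almost surely \cite[Theorems 3.1--3.3]{WKZ}, at explicit rates \cite[Theorems 3.5 and 3.6]{WKZ}. Throughout, we refer to the arXiv version of December 2022.

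The convergence proof in \cite{WKZ} has three parts. The signed average is a convergent random series. The disagreement tends to zero in mean square by a Lyapunov recursion, and almost surely by a supermartingale theorem of Robbins--Siegmund type. The most recent treatment known to us \cite[Theorem 3.6]{WZWZ} allows delays and directed graphs, and drops the condition $\sum\alpha^2(k)<\infty$. It has the same three parts even for an undirected graph without delay, the second now being done by variation of constants. The rates in \cite{WKZ} take two further proofs. These use estimates of products and exponential sums, and a martingale fluctuation bound of Wei \cite{Wei}. It is natural to ask how much of this is needed.

The contributions of this paper are as follows. Both concern undirected, connected and structurally balanced graphs with independent Laplace noises.
\begin{itemize}
\item Of the three parts above, only the convergence of a random series needs probability. One pathwise inequality then gives both modes of convergence for the whole state (Theorem \ref{thm:conv}). The conditions are $\sum\alpha(k)=\infty$, $\sum\alpha^2(k)b^2(k)<\infty$ and $\limsup\alpha(k)<2/\lambda_N$, where $\lambda_N$ is the largest Laplacian eigenvalue.
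\item For the polynomial step-sizes and noise bounds of \cite{WKZ}, the four mean-square rates and the four almost-sure rates all follow from Lemma \ref{lem:rate}, which is proved in full. The iterated logarithms are retained, including the triple logarithm in the critical case (Theorem \ref{thm:rate}).
\end{itemize}

Both arguments have antecedents. Adding a tail of the noise to the iterate is the perturbed-state device of stochastic approximation \cite{KushnerYin}. It is a form of the summation by parts behind Kronecker's lemma; see also \cite{Chen}. Our conditions for convergence are those of \cite{WZWZ} in the undirected, delay-free case, so we claim only the shorter proof of Theorem \ref{thm:conv}. Almost-sure rates of order $(\alpha(k)\ln\sum_{l\le k}\alpha(l))^{1/2}$ are known for stochastic approximation with bounded noise variance \cite{Pelletier,Thoppe}, where they are deduced from a martingale law of the iterated logarithm. Exponential drift inequalities are classical \cite{Hajek}, and are used with a time-varying parameter in \cite{CMZ}. The closest precedent we know for the last step of Lemma \ref{lem:rate} is \cite{Koolen}, which obtains an iterated logarithm by comparing a mixture supermartingale with a growing threshold. Our lemma uses neither a mixture nor a partition of time into blocks.

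Section II fixes the setting. Section III proves convergence and the rates, and for completeness adds the standard accuracy and privacy calculations. Section IV concludes.

\textit{Notation.} The Euclidean norm is $\|\cdot\|$ and the identity matrix is $I$. The law $\mathrm{Lap}(0,b)$ has density $e^{-|w|/b}/(2b)$, variance $2b^2$, and moment generating function $(1-\theta^2b^2)^{-1}$ for $|\theta|b<1$. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. In almost-sure (a.s.) statements, the constant in $O(\cdot)$ may depend on the sample path.

\section{Preliminaries and Problem formulation}

\subsection{Graph theory}
Consider an undirected signed graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with symmetric adjacency matrix $\cA=(a_{ij})$ and $a_{ii}=0$. The degrees are $c_i=\sum_j|a_{ij}|$, with minimum $c_{\min}$ and maximum $c_{\max}$. The Laplacian is $\cL=\mathrm{diag}(c_1,\dots,c_N)-\cA$.

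\begin{assumption}\label{ass:graph}
The graph is connected, and it is structurally balanced: there are signs $s_i\in\{1,-1\}$ with $a_{ij}=s_is_j|a_{ij}|$ for all $i,j$.
\end{assumption}

Put $\bs=(s_1,\dots,s_N)^\top$. Under Assumption \ref{ass:graph},
\[
x^\top\cL x=\frac12\sum_{i,j}|a_{ij}|(s_ix_i-s_jx_j)^2 .
\]
Hence, as in \cite{Altafini}, the kernel of $\cL$ is spanned by $\bs$, and the eigenvalues satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

\subsection{Problem formulation}
Agent $i$ has a state $x_i(k)\in\mathbb R$, and the initial vector $x(0)$ is deterministic.

\begin{definition}
The agents reach mean-square (respectively, almost-sure) bipartite consensus if there is a square-integrable random variable $x^\star$ such that $x_i(k)\to s_ix^\star$ in mean square (respectively, a.s.) for every $i\in\mathcal V$.
\end{definition}

Our task is to prove both properties, with rates, for the algorithm of \cite{WKZ}. We use two textbook limit theorems \cite[Chapters 11 and 12]{Williams}.
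\begin{itemize}
\item[(F1)] A series of independent zero-mean random variables with summable variances converges in mean square and a.s.
\item[(F2)] A nonnegative supermartingale is a.s.\ bounded.
\end{itemize}

\subsection{Differential privacy}
\begin{definition}\cite{Nozari,WKZ}
Two initial states are $\delta$-adjacent if they differ in only one coordinate, and there by at most $\delta$. The algorithm is $\epsilon$-differentially private if, for any such pair, the laws $\mathbb P$ and $\mathbb P'$ of the transmitted messages satisfy $\mathbb P(\mathcal O)\le e^\epsilon\,\mathbb P'(\mathcal O)$ for all measurable sets $\mathcal O$.
\end{definition}

\section{Main result}

\subsection{Algorithm}
At time $k\ge0$, agent $i$ transmits $y_i(k)=x_i(k)+\omega_i(k)$. The noises $\omega_i(k)\sim\mathrm{Lap}(0,b(k))$ are independent over $i$ and $k$. With a deterministic step-size $\alpha(k)>0$, the update of \cite{WKZ} is
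\begin{equation}\label{eq:agent}
x_i(k+1)=(1-\alpha(k)c_i)x_i(k)+\alpha(k)\sum_ja_{ij}y_j(k),
\end{equation}
or, in vector form,
\begin{equation}\label{eq:alg}
x(k+1)=(I-\alpha(k)\cL)x(k)+\alpha(k)\cA\omega(k).
\end{equation}

\subsection{Convergence analysis}

\begin{assumption}\label{ass:step}
$\limsup_{k\to\infty}\alpha(k)<2/\lambda_N$, and
\[
\sum_{k=0}^\infty\alpha(k)=\infty,\qquad\sum_{k=0}^\infty\alpha^2(k)b^2(k)<\infty .
\]
\end{assumption}

Each of the two alternatives in \cite[Assumption 3.1]{WKZ} contains these two series conditions and forces $\alpha(k)\to0$. The next theorem therefore covers \cite[Theorems 3.1--3.3]{WKZ}.

\begin{theorem}\label{thm:conv}
Under Assumptions \ref{ass:graph} and \ref{ass:step}, $x(k)\to x^\star\bs$ in mean square and almost surely, where $\E x^\star=\bs^\top x(0)/N$ and
\begin{equation}\label{eq:var}
\mathrm{Var}(x^\star)=\frac{2\sum_ic_i^2}{N^2}\sum_{k=0}^\infty\alpha^2(k)b^2(k).
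\end{equation}
\end{theorem}
\textit{Proof}: By (F1), the future noise
\[
R(k)=\sum_{l=k}^\infty\alpha(l)\cA\omega(l)
\]
is well defined and tends to $0$ in mean square and a.s. Set
\[
x^\star=\frac{\bs^\top(x(0)+R(0))}{N},\qquad v(k)=x(k)+R(k)-x^\star\bs .
\]
Since $\cA\bs=(s_ic_i)_{i\in\mathcal V}$, the variable $x^\star$ has the stated mean and variance. It remains to show that $v(k)\to0$.

The noise that enters $x$ at time $k$ is exactly the term that leaves $R$. As $\cL\bs=0$, this gives
\begin{align*}
v(k+1)&=v(k)-\alpha(k)\cL x(k)\\
&=(I-\alpha(k)\cL)v(k)+\alpha(k)\cL R(k).
\end{align*}
In particular, $\bs^\top v(k)=\bs^\top v(0)=0$. Choose $\mu\in(0,\lambda_2]$ such that $\alpha(k)(\lambda_N+\mu)\le2$ for all large $k$. For those $k$ we have $|1-\alpha(k)\lambda_j|\le1-\mu\alpha(k)$ for every $j\ge2$, and so
\begin{equation}\label{eq:key}
\|v(k+1)\|\le(1-\mu\alpha(k))\|v(k)\|+\lambda_N\alpha(k)\|R(k)\| .
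\end{equation}

Fix a sample path on which $R(k)\to0$, and let $\rho>0$. From some time $m$ on, \eqref{eq:key} holds and $\lambda_N\|R(k)\|\le\mu\rho$. Then
\[
\|v(k+1)\|-\rho\le(1-\mu\alpha(k))\,(\|v(k)\|-\rho),\qquad k\ge m .
\]
The factors $1-\mu\alpha(k)$ lie in $[0,1]$, and their product is $0$ because $\sum\alpha(k)=\infty$. Thus $\limsup\|v(k)\|\le\rho$, and hence $v(k)\to0$ a.s. By Minkowski's inequality, \eqref{eq:key} also holds for the norm $(\E\|\cdot\|^2)^{1/2}$, so the same lines give $v(k)\to0$ in mean square. $\hfill\Box$

\begin{remark}
The proof uses (F1) and no other limit theorem. Some such fact is unavoidable, since $\bs^\top(x(k)-x(0))$ is itself a partial sum of a series of independent variables.
\end{remark}

\begin{remark}
The factor $2$ in \eqref{eq:var} agrees with \cite[(11)]{WKZ}, although it is missing from the statement of \cite[Theorem 3.2]{WKZ}. Also, the proof of \cite[Theorem 3.1]{WKZ} uses $\alpha(k)b^2(k)\to0$, which its hypotheses do not imply. For instance, take $\alpha(k)=1/(k+1)$, with $b^2(k)=k+1$ if $k+1$ is a power of $2$ and $b(k)=1$ otherwise; compare \cite[Remark 3.3]{WZWZ}. The proof above does not need that limit.
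\end{remark}

The accuracy rule \cite[Theorem 3.4]{WKZ} follows as it does there.

\begin{corollary}
Let Assumption \ref{ass:graph} hold. Let $\alpha(k)=a_1(k+a_2)^{-\beta}$ and $b(k)=\underline b(k+a_2)^\gamma$, with $a_1,a_2,\underline b>0$, $\beta\in(0,1]$ and $\gamma<\beta-1/2$. Then, for $r>0$, the probability that $|x^\star-\E x^\star|\ge r$ is at most
\[
\frac{2a_1^2\underline b^2\sum_ic_i^2}{N^2r^2}\left(a_2^{2\gamma-2\beta}+\frac{a_2^{2\gamma-2\beta+1}}{2\beta-2\gamma-1}\right).
\]
\end{corollary}
\textit{Proof}: Apply Chebyshev's inequality, and bound the sum in \eqref{eq:var} by its first term plus an integral. $\hfill\Box$

\subsection{Convergence rate}
The following lemma turns a one-step bound on the variance of a scalar recursion into both a mean-square and an almost-sure rate.

\begin{lemma}\label{lem:rate}
Let $z_{k+1}=p_kz_k+\zeta_k$ for $k\ge m$, where the $p_k$ are real numbers, $\E z_m^2<\infty$, and $z_m,\zeta_m,\zeta_{m+1},\dots$ are independent. Let each $\zeta_k$ be a finite linear combination of independent zero-mean Laplace variables. Suppose that the numbers $V_k>0$ satisfy
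\begin{equation}\label{eq:env}
V_{k+1}\ge p_k^2V_k+\E\zeta_k^2,
\end{equation}
and put
\[
q_k=\frac{\E\zeta_k^2}{V_{k+1}},\qquad T_k=e+\sum_{l=m}^{k-1}q_l .
\]
Then $\E z_k^2=O(V_k)$. If moreover $q_k\ln T_{k+1}\le1$ for all large $k$, then $z_k^2=O(V_k\ln T_k)$ a.s.
\end{lemma}
\textit{Proof}: Since $\E z_{k+1}^2=p_k^2\E z_k^2+\E\zeta_k^2$, induction gives $\E z_k^2\le\max\{1,\E z_m^2/V_m\}\,V_k$.

For the second claim, suppose that $q_k\ln T_{k+1}\le1$ for $k\ge n$. By conditioning on $z_n$, we may take $z_n$ to be a constant. Let $\E_k$ denote expectation given $\zeta_n,\dots,\zeta_{k-1}$, and set
\[
\theta_k=\sqrt{\frac{\ln T_k}{V_k}},\quad W_k=\cosh(\theta_kz_k),\quad Z_k=\frac{W_k}{T_k^6}+\frac1{T_k}.
\]
We show that $(Z_k)_{k\ge n}$ is a supermartingale.

Write $q=q_k\in[0,1]$. By \eqref{eq:env}, $p_k^2V_k\le(1-q)V_{k+1}$. Also $\ln T_{k+1}\le\ln T_k+q/e\le(1+q/2)\ln T_k$. Therefore
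\begin{equation}\label{eq:theta}
p_k^2\theta_{k+1}^2\le(1-q)(1+q/2)\,\theta_k^2\le(1-q/4)^2\,\theta_k^2 .
\end{equation}
The Laplace moment generating function gives $\E e^{\pm\theta_{k+1}\zeta_k}=\prod_i(1-d_i)^{-1}$, where $d_i\ge0$ and
\[
2\sum_id_i=\theta_{k+1}^2\E\zeta_k^2=q\ln T_{k+1}\le1 .
\]
As $(1-d)^{-1}\le e^{2d}$ on $[0,1/2]$, the product is at most $T_{k+1}^q$. Together with \eqref{eq:theta}, this yields
\begin{align*}
\E_kW_{k+1}&\le\cosh\big((1-q/4)\theta_kz_k\big)\,T_{k+1}^q\\
&\le W_k^{1-q/4}\,(T_{k+1}^4)^{q/4}\le W_k+qT_{k+1}^4 .
\end{align*}
The second step is the convexity of $\ln\cosh$, and the third is the weighted arithmetic--geometric mean inequality. Divide by $T_{k+1}^6$, and use $T_{k+1}\ge T_k$ and $q/T_{k+1}^2\le1/T_k-1/T_{k+1}$. This gives $\E_kZ_{k+1}\le Z_k$.

By (F2), $e^{\theta_k|z_k|}\le2W_k=O(T_k^6)$ a.s. Since $\ln T_k\ge1$, we obtain $\theta_k|z_k|=O(\ln T_k)$, which is the claim. $\hfill\Box$

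\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass:graph} hold. For $k\ge1$, let $\alpha(k)=\alpha_k/(k+a_2)^\beta$, where $0<\underline\alpha\le\alpha_k\le\overline\alpha<\infty$, $a_2\ge0$ and $\beta\in(0,1]$. Let $b(k)=O(k^\gamma)$ with $\gamma<\beta-1/2$, and put $\kappa=\underline\alpha\lambda_2$. The following bounds hold for all $i,j\in\mathcal V$.

If $\beta<1$, then
\begin{align}
\E[x_i(k)-s_ix^\star]^2&=O(k^{1+2\gamma-2\beta}),\nonumber\\
s_ix_i(k)-s_jx_j(k)&=O\big(k^{\gamma-\beta/2}\sqrt{\ln k}\big)\quad\text{a.s.}\label{eq:as}
\end{align}
If $\beta=1$, then
\[
\E[x_i(k)-s_ix^\star]^2=\begin{cases}
O(k^{2\gamma-1}),&\kappa+\gamma>1/2;\\
O(k^{2\gamma-1}\ln k),&\kappa+\gamma=1/2;\\
O(k^{-2\kappa}),&\kappa+\gamma<1/2,
\end{cases}
\]
and, almost surely,
\begin{align*}
&s_ix_i(k)-s_jx_j(k)\\
&\quad=\begin{cases}
O\big(k^{\gamma-1/2}\sqrt{\ln\ln k}\big),&\kappa+\gamma>1/2;\\
O\big(k^{\gamma-1/2}\sqrt{\ln k\,\ln\ln\ln k}\big),&\kappa+\gamma=1/2;\\
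O(k^{-\kappa}),&\kappa+\gamma<1/2.
\end{cases}
\end{align*}
\end{theorem}
\textit{Proof}: Let $\phi_2,\dots,\phi_N$ be orthonormal eigenvectors of $\cL$ for $\lambda_2,\dots,\lambda_N$, and fix $h\ge2$. By \eqref{eq:alg}, $z_k=\phi_h^\top x(k)$ obeys the recursion of Lemma \ref{lem:rate} with $p_k=1-\alpha(k)\lambda_h$ and $\zeta_k=\alpha(k)\phi_h^\top\cA\omega(k)$. Write $t=k+a_2$. For some $C>0$ and all large $k$,
\[
0\le p_k\le1-\kappa t^{-\beta},\qquad\E\zeta_k^2\le C(t+1)^{2\gamma-2\beta}.
\]

If $\beta<1$, take $V_k=(C/\kappa)t^{2\gamma-\beta}$. Then \eqref{eq:env} holds for large $k$, because
\begin{align*}
V_{k+1}-p_k^2V_k&\ge V_k\big[(1+1/t)^{2\gamma-\beta}-(1-\kappa t^{-\beta})^2\big]\\
&=(2C+o(1))\,t^{2\gamma-2\beta}.
\end{align*}
If $\beta=1$, take $V_k=Ct^{-2\kappa}\sum_{l=1}^k(l+a_2)^{2\kappa+2\gamma-2}$. Then \eqref{eq:env} holds for large $k$, because $p_k\le e^{-\kappa/t}\le(t/(t+1))^{\kappa}$ and
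\[
V_{k+1}=\Big(\frac t{t+1}\Big)^{2\kappa}V_k+C(t+1)^{2\gamma-2}.
\]
From $q_k=O(k^{2\gamma-2\beta}/V_{k+1})$ we read off the following table. It lists the exact order of $V_k$ and upper bounds for the orders of $q_k$ and $\ln T_k$. The last three rows have $\beta=1$.
\[
\begin{array}{c|c|c|c}
\text{case}&V_k&q_k&\ln T_k\\\hline
\beta<1&k^{2\gamma-\beta}&k^{-\beta}&\ln k\\
\kappa+\gamma>1/2&k^{2\gamma-1}&1/k&\ln\ln k\\
\kappa+\gamma=1/2&k^{2\gamma-1}\ln k&1/(k\ln k)&\ln\ln\ln k\\
\kappa+\gamma<1/2&k^{-2\kappa}&k^{2\kappa+2\gamma-2}&1
\end{array}
\]
In every row $q_k\ln T_{k+1}\to0$, so both conclusions of Lemma \ref{lem:rate} apply.

Assumption \ref{ass:step} holds, and the identity $\bs^\top v(k)=0$ from the proof of Theorem \ref{thm:conv} gives
\[
x(k)-x^\star\bs=\sum_{h=2}^N\big(\phi_h^\top x(k)\big)\phi_h-\frac{\bs^\top R(k)}{N}\,\bs .
\]
Multiples of $\bs$ cancel in $s_ix_i(k)-s_jx_j(k)$, so the almost-sure bounds are the bounds on $\sqrt{V_k\ln T_k}$ given by the table. The mean-square error is $O(V_k+\E\|R(k)\|^2)$, where
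\[
\E\|R(k)\|^2=O\Big(\sum_{l\ge k}l^{2\gamma-2\beta}\Big)=O(k^{1+2\gamma-2\beta}).
\]
This last bound dominates $V_k$ if $\beta<1$, and is $O(V_k)$ if $\beta=1$. $\hfill\Box$

\begin{remark}
The mean-square bounds, and the almost-sure bounds for $\beta=1$, are exactly those of \cite[Theorems 3.5 and 3.6]{WKZ}. For $\beta\in(1/2,1)$, the almost-sure bound given there is $O(k^{\gamma-\beta/2+\eta(1-\beta)})$ with $\eta>1/4$. The bound \eqref{eq:as} implies it for every $\eta>0$, and also covers $\beta\le1/2$.
\end{remark}

\subsection{Privacy analysis}
We record why the growing noises admitted above are compatible with a finite privacy level. This is the usual sensitivity argument \cite{HMD,Nozari,WKZ}, and we claim no novelty for it.

\begin{theorem}\label{thm:dp}
For $K\le\infty$, the messages $(y(k))_{0\le k<K}$ are $\epsilon$-differentially private with
\begin{equation}\label{eq:eps}
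\epsilon=\delta\max_{i\in\mathcal V}\sum_{0\le k<K}\frac1{b(k)}\prod_{l=0}^{k-1}|1-\alpha(l)c_i| ,
\end{equation}
whenever this number is finite. Suppose further that Assumption \ref{ass:graph} holds and that, for all $k\ge0$,
\[
\frac{\underline\alpha}{(k+a_2)^{\beta}}\le\alpha(k)\le\frac1{c_{\max}},\qquad b(k)=\underline b(k+a_2)^\gamma,
\]
where $\underline\alpha,\underline b,a_2>0$ and $\beta\in(0,1]$. If $\beta=1$, assume also that $\underline\alpha c_{\min}+\gamma>1$. Then, for every $K$,
\begin{equation}\label{eq:eps2}
\epsilon\le\frac\delta{\underline b}\Big(\max_{t\ge a_2}g(t)+\int_{a_2}^\infty g(t)\,\mathrm dt\Big)<\infty,
\end{equation}
where $g(t)=t^{-\gamma}\exp\big(-\underline\alpha c_{\min}\int_{a_2}^t\tau^{-\beta}\mathrm d\tau\big)$.
\end{theorem}
\textit{Proof}: For finite $K$, the messages have the density
\[
\prod_{k<K}\prod_{i\in\mathcal V}\frac1{2b(k)}\exp\Big(-\frac{|y_i(k)-x_i(k)|}{b(k)}\Big),
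\]
where $x(k)$ is computed by \eqref{eq:agent} from $x(0)$ and the earlier messages. Fix the messages and change $x_i(0)$ by at most $\delta$. Then only the $i$-th coordinate of $x(k)$ changes, and by at most $\delta\prod_{l<k}|1-\alpha(l)c_i|$. So the density changes by a factor of at most $e^\epsilon$. The monotone class theorem extends the resulting inequality from cylinder sets to $K=\infty$.

Under the further hypotheses, $1-u\le e^{-u}$ bounds the $k$-th summand in \eqref{eq:eps} by $g(k+a_2)/\underline b$. The function $g$ is integrable on $[a_2,\infty)$. It is unimodal, because $tg'(t)/g(t)=-\gamma-\underline\alpha c_{\min}t^{1-\beta}$ is nonincreasing. Hence $\sum_kg(k+a_2)$ is at most the maximum of $g$ plus its integral. $\hfill\Box$

\begin{remark}
Theorem \ref{thm:dp} is not a verbatim form of \cite[Theorems 3.7--3.9]{WKZ}. Those omit the absolute values in \eqref{eq:eps}, which requires a restriction such as $\alpha(k)c_{\max}\le1$. They also shift the index of $b$ by one, and list four closed forms in place of \eqref{eq:eps2}.
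\end{remark}

\begin{remark}
Under Assumption \ref{ass:graph}, take $\alpha(k)=c_{\max}^{-1}(k+1)^{-0.9}$ and $b(k)=\underline b(k+1)^{0.1}$. The noise variance is unbounded, the mean-square error is $O(k^{-0.6})$, and the disagreement is $O(k^{-0.35}\sqrt{\ln k})$ a.s. The privacy level \eqref{eq:eps} is finite over the infinite horizon and proportional to $1/\underline b$, while $\mathrm{Var}(x^\star)$ is proportional to $\underline b^2$.
\end{remark}

\section{Conclusion}
On an undirected, connected and structurally balanced network, the convergence theorem of Wang, Ke and Zhang reduces to the convergence of one random series and the inequality \eqref{eq:key}. For polynomial step-sizes and noise bounds, their rates reduce to the variance inequality \eqref{eq:env}. The various logarithmic corrections in the almost-sure rates all come from the single quantity $\ln T_k$. We have proved upper bounds only, and have not considered delays or switching graphs.

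\begin{thebibliography}{99}
\bibitem{Altafini} C. Altafini, ``Consensus problems on networks with antagonistic interactions,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 4, pp. 935--946, 2013.
\bibitem{HuangManton} M. Huang and J. H. Manton, ``Coordination and consensus of networked agents with noisy measurements: Stochastic algorithms and asymptotic behavior,'' \emph{SIAM J. Control Optim.}, vol. 48, no. 1, pp. 134--161, 2009.
\bibitem{LiZhang} T. Li and J.-F. Zhang, ``Consensus conditions of multi-agent systems with time-varying topologies and stochastic communication noises,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 9, 2010.
\bibitem{Huang2012} M. Huang, ``Stochastic approximation for consensus: A new approach via ergodic backward products,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 12, 2012.
\bibitem{HMD} Z. Huang, S. Mitra, and G. Dullerud, ``Differentially private iterative synchronous consensus,'' in \emph{Proc. ACM Workshop on Privacy in the Electronic Society}, 2012.
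\bibitem{Nozari} E. Nozari, P. Tallapragada, and J. Cort\'es, ``Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design,'' \emph{Automatica}, vol. 81, pp. 221--231, 2017.
\bibitem{WKZ} J. Wang, J. Ke, and J.-F. Zhang, ``Differentially private bipartite consensus over signed networks with time-varying noises,'' arXiv:2212.11479, Dec. 2022.
\bibitem{WZWZ} M.-Y. Wang, X. Zong, J. Wang, and J.-F. Zhang, ``Differential privacy of initial histories in multi-agent consensus with communication delays,'' arXiv:2606.15135, 2026.
\bibitem{Wei} C. Z. Wei, ``Asymptotic properties of least-squares estimates in stochastic regression models,'' \emph{Ann. Statist.}, vol. 13, no. 4, pp. 1498--1508, 1985.
\bibitem{KushnerYin} H. J. Kushner and G. G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
\bibitem{Chen} H.-F. Chen, \emph{Stochastic Approximation and Its Applications}. Kluwer, 2002.
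\bibitem{Pelletier} M. Pelletier, ``On the almost sure asymptotic behaviour of stochastic algorithms,'' \emph{Stochastic Process. Appl.}, vol. 78, no. 2, pp. 217--244, 1998.
\bibitem{Thoppe} G. Thoppe and B. Kumar, ``A law of iterated logarithm for multi-agent reinforcement learning,'' in \emph{Advances in Neural Information Processing Systems}, 2021, arXiv:2110.15092.
\bibitem{Hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol. 14, no. 3, pp. 502--525, 1982.
\bibitem{CMZ} Z. Chen, S. T. Maguluri, and M. Zubeldia, ``Concentration of contractive stochastic approximation: Additive and multiplicative noise,'' arXiv:2303.15740, 2023.
\bibitem{Koolen} W. M. Koolen, M. F. P\'erez-Ortiz, and T. Lardy, ``A generalisation of Ville's inequality to monotonic lower bounds and thresholds,'' arXiv:2502.16019, 2025.
\bibitem{Williams} D. Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.
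\end{thebibliography}
\end{document}
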